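# On Mixtures of as Many Markov Chains as States

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the task of recovering a mixture of $L$ Markov chains on $n$ states from the exact distribution of its trajectories of length three. The known efficient algorithms require $n\ge 2L$. For mixtures of finite precision we relax this to $n\ge L$: a deterministic polynomial-time algorithm recovers all but a vanishing fraction of the mixtures with $b$-bit parameters, once $b$ exceeds a fixed polynomial in $n$. The algorithm combines lattice reduction with a spectral step. For real parameters, a variant without lattice reduction recovers almost every mixture with $n\ge 2L-2$.

## 1 Introduction

Sequential data are often modeled by a Markov chain, and data from a heterogeneous population by a mixture of chains. Each observation is then a short walk in one of $L$ chains on a common set of $n$ states, and the identity of the chain is hidden. We would like to recover all of the transition and starting probabilities.

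A basic question is how many chains can be untangled on a given state space. Consider a service that logs twenty kinds of user action. The logging fixes $n=20$, whereas $L$ is the number of ways in which people use the service, and nothing keeps it below ten.

Gupta, Kumar and Vassilvitskii [6] showed that trajectories of three states, or *3-trails*, suffice for almost every mixture with $n\ge 2L$. Their algorithm takes the exact 3-trail distribution and solves a linear system, whose solution space must have dimension $L$. When $n<2L$ that space is always larger. Spaeh and Tsourakakis [14] extended the method to disconnected chains and unknown $L$, but they too require $n\ge 2L$. Other approaches use longer trails, both in econometrics [7, 9] and in machine learning [10]. Identification with two states is studied in [1].

We work with the larger solution space, and find the chains inside it as unusually short integer vectors. Recovering a hidden span by lattice reduction goes back to Nguyen and Stern [12] (see also [13]), and Coron and Gini [2] follow it with an algebraic step that finds the hidden basis. Lattice reduction has also overtaken spectral methods in noiseless clustering [3, 16]. We know of no earlier use of it for mixtures of Markov chains.

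**Our contributions.** As in [6], the input is the exact 3-trail distribution.

(i) Our main result doubles the number of chains that can be recovered efficiently. Let $2\le L\le n$, and consider the mixtures whose parameters are positive multiples of $1/N$, where $b=\log_2N\ge Cn^3\log^2n$ for an absolute constant $C$. A deterministic algorithm running in time $\mathrm{poly}(n,b)$ recovers all but a $2^{-\sqrt{b/n^3}/6}$ fraction of them (Theorems 5 and 10). At $L=n$ the model has exactly as many free parameters as an arbitrary distribution on $[n]^3$.

(ii) The guarantee holds in the smoothed sense, for small random finite-precision perturbations of an arbitrary mixture (Corollary 11).

(iii) For real parameters, we efficiently recover almost every mixture with $n\ge 2L-2$ (Theorems 5 and 7).

The first two results use finite precision in an essential way. We do not obtain an efficient algorithm for generic real mixtures with $n<2L-2$, and we do not claim polynomial sample complexity.

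**Organization.** Section 2 fixes notation. Section 3 introduces our non-degeneracy conditions, and Section 4 gives the algorithm and proves it correct under them. Section 5 shows that the conditions nearly always hold.

## 2 Preliminaries

Throughout, $2\le L\le n$ and logarithms are binary. A *mixture* consists of $n\times n$ stochastic matrices $M^1,\dots,M^L$ and positive vectors $s^1,\dots,s^L\in\mathbb R^n$ with $\sum_{\ell,i}s^\ell_i=1$. Mixtures that differ only in the order of their chains are identified. A mixture has *denominator $N$* if every $s_i^\ell$ and $M^\ell(i,j)$ is a multiple of $1/N$. The trail $i\to j\to k$ has probability

$$O_j(i,k)=\sum_\ell s_i^\ell\,M^\ell(i,j)\,M^\ell(j,k),$$

and our input is $O_1,\dots,O_n$.

The *flow* of chain $\ell$ is the matrix $X^\ell(i,j)=s^\ell_iM^\ell(i,j)$. Its row sums are $s^\ell$, so the flows determine the mixture. Define vectors in $\mathbb R^L$ by $x_{ij}=(X^\ell(i,j))_\ell$ and $s_i=(s_i^\ell)_\ell=\sum_jx_{ij}$. Let

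$$P_j=(x_{1j},\dots,x_{nj}),\qquad Q_j=(x_{j1},\dots,x_{jn}),\qquad S_j=\operatorname{diag}(s_j).$$

As observed in [6],

$$O_j=P_j^\top S_j^{-1}Q_j.\tag{1}$$

This factorization can be extended by one row. The 2-trail matrix $T=\sum_\ell X^\ell$ is known, since $T(i,j)=\sum_kO_j(i,k)$. Its $j$th row is $s_j^\top S_j^{-1}Q_j$. Placing that row on top of $O_j$ gives an $(n+1)\times n$ matrix

$$\widehat O_j=\widehat P_j^\top S_j^{-1}Q_j,\qquad \widehat P_j=(s_j,x_{1j},\dots,x_{nj}).\tag{2}$$

For an $n\times n$ matrix $X$, define its $j$th *bordered column* by

$$\gamma_j(X)=\Big(\sum_kX(j,k),\ X(1,j),\ \dots,\ X(n,j)\Big)^\top .$$

The columns of $\widehat P_j^\top$ are $\gamma_j(X^1),\dots,\gamma_j(X^L)$.

We write $\|X\|$ for the Frobenius norm. We use three deterministic polynomial-time algorithms.

- A basis for the lattice of integer solutions of a homogeneous rational linear system can be computed from the Hermite normal form [8].
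- Given a basis of an integer lattice of rank $d$, the LLL algorithm returns a basis $y_1,\dots,y_d$ with the following property. If the lattice contains $t$ linearly independent vectors of norm at most $\beta$, then $y_1,\dots,y_t$ have norm at most $2^{(d-1)/2}\beta$ [11, (1.12) and (1.26)].
- The rational roots of a rational polynomial can be found by factoring it [11].

## 3 Conditions for unique reconstruction

**Definition 1 (Regular).** *A mixture is* regular *if every $O_j$ has rank $L$ and no two of $s^1,\dots,s^L$ are proportional.*

The algorithm of [6] needs both properties. Indeed, as noted in [14], its diagonalization step needs the ratios $s_2^\ell/s_1^\ell$ to be distinct.

Our first goal is to find $\mathcal E=\operatorname{span}(X^1,\dots,X^L)$. We look for it inside a space that can be read off from the input.

**Definition 2 (Consistent matrices).** *Let $\mathcal W$ be the space of real $n\times n$ matrices $X$ such that, for every $j$, the vector $\gamma_j(X)$ lies in the column space of $\widehat O_j$ and the $j$th row of $X$ lies in the row space of $O_j$.*

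Suppose every $O_j$ has rank $L$. Then so do $P_j$ and $Q_j$. By (1) and (2), $\widehat O_j$ has the column space of $\widehat P_j^\top$, and $O_j$ has the row space of $Q_j$. Hence $\mathcal E\subseteq\mathcal W$ and $\dim\mathcal E=L$. Moreover, each $X\in\mathcal W$ has unique coefficient vectors $u_j,v_i\in\mathbb R^L$ such that $\gamma_j(X)=\widehat P_j^\top u_j$ and the $i$th row of $X$ is $v_i^\top Q_i$. Computing each entry and each row sum of $X$ in both ways gives

$$\langle u_j-v_i,\,x_{ij}\rangle=0\quad\text{for all }i,j,\tag{3}$$

$$\langle u_i-v_i,\,s_i\rangle=0\quad\text{for all }i.\tag{4}$$

Note that $X\in\mathcal E$ if and only if $u_1=\dots=u_n$.

The *well-distributed* condition of [6] says that the solutions of (3) form a space of dimension $L$. It implies $\mathcal W=\mathcal E$. But (3) has $n^2$ equations in $2nL$ unknowns, and $2nL-n^2>L$ whenever $L\le n<2L$. We give two conditions that allow $\mathcal W$ to be larger than $\mathcal E$.

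**Definition 3 (Anchored).** *A regular mixture is* anchored *if the $n\times L$ matrix $(M^\ell(j,j))_{j,\ell}$ has rank $L$ and, for each $j$, no nonzero $X\in\mathcal W$ vanishes on both row $j$ and column $j$.*

**Definition 4 (Well-spaced).** *A regular mixture with denominator $N$ is* well-spaced *if every integer matrix $X\in\mathcal W$ with $\|X\|\le 2^{n^2}N^2$ lies in $\mathcal E$.*

Thus well-spacedness forbids only those spurious solutions that are integral and short. In particular, every regular, well-distributed mixture with denominator $N$ is well-spaced.

## 4 Reconstruction algorithm

The algorithm has four steps. The last two are adapted from [6].

(i) *Consistent matrices*: Compute $L=\operatorname{rank}O_1$ and linear equations defining $\mathcal W$, by Gaussian elimination.

(ii) *Span of the flows*: Find a basis of $\mathcal E$. This is immediate if $\dim\mathcal W=L$. Otherwise we use self-loops for anchored mixtures and lattice reduction for well-spaced ones.

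(iii) *Diagonalization*: Turn this basis into nonzero multiples of the flows.

(iv) *Two-trail matching*: Fix the multiples using $T$.

### 4.1 Span of the flows

*Anchored mixtures.* Let $Z_j=\sum_\ell M^\ell(j,j)X^\ell\in\mathcal E$. Its $j$th column and row are observed, because

$$Z_j(i,j)=O_j(i,j),\qquad Z_j(j,k)=O_j(j,k).\tag{5}$$

By Definition 3, $Z_j$ is the only matrix in $\mathcal W$ satisfying (5), so we find it by solving a linear system. By the rank condition in that definition, $Z_1,\dots,Z_n$ span $\mathcal E$.

*Well-spaced mixtures.* Compute an LLL-reduced basis of the lattice $\mathcal W\cap\mathbb Z^{n\times n}$, which has rank at most $n^2$. The $L$ matrices $N^2X^\ell$ lie in this lattice and are linearly independent. Their entries are nonnegative and sum to at most $N^2$, so their norms are at most $N^2$. The first $L$ vectors of the reduced basis therefore have norm at most $2^{n^2}N^2$. By Definition 4 they lie in $\mathcal E$, and so they form a basis of it.

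### 4.2 Diagonalization

Let $Y^1,\dots,Y^L$ be the basis just found. Write $Y^p=\sum_\ell R(p,\ell)X^\ell$, where $R$ is unknown and invertible. The $j$th columns and rows of the $Y^p$ give us the matrices $RP_j$ and $RQ_j$. Both have full row rank, so there is a unique $B_j$ with $O_j=(RP_j)^\top B_j(RQ_j)$, and we can compute it. By (1), $B_j=R^{-\top}S_j^{-1}R^{-1}$. Hence

$$\Phi(t):=\sum_{j=1}^n t^{j-1}B_j^{-1}B_1=R\,\operatorname{diag}\Big(\sum_j t^{j-1}s_j^\ell/s_1^\ell\Big)_{\ell}\,R^{-1}.\tag{6}$$

By regularity, the diagonal entries are distinct polynomials in $t$ of degree less than $n$. So for some $t\in[nL^2]$ the matrix $\Phi(t)$ has distinct eigenvalues, which we can test with the discriminant. Its eigenvectors are the columns of $R$, up to order and scale. Applying the inverse of the eigenvector matrix to $(Y^1,\dots,Y^L)$ gives nonzero multiples of the flows, in some order.

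### 4.3 Two-trail matching

Expand $T$ in the basis of $\mathcal E$ obtained in Section 4.2. Since $T=\sum_\ell X^\ell$, the terms of this expansion are exactly the flows. Their row sums give $s^\ell$, and normalizing their rows gives $M^\ell$.

**Theorem 5 (Reconstruction).** *Given $O_1,\dots,O_n$ and nothing else, the algorithm has the following guarantees.*

*(a) It recovers an anchored mixture with $\mathrm{poly}(n)$ arithmetic operations and one $L\times L$ eigendecomposition. No other mixture of at most $L$ chains has the same 3-trail distribution.*

*(b) It recovers a well-spaced mixture with denominator $N$ in $\mathrm{poly}(n,\log N)$ bit operations. No other mixture of at most $L$ chains with denominator $N$ has the same 3-trail distribution.*

*Proof.* Correctness was shown above. In case (b), the input entries are multiples of $N^{-3}$ and the eigenvalues in (6) are rational. So each of the constantly many stages is rational linear algebra or one of the algorithms listed in Section 2.

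For uniqueness, take a second mixture of at most $L$ chains with the same $O_j$. Since every $O_j$ has rank $L$, it has exactly $L$ chains, and its flows span an $L$-dimensional space $\mathcal E'\subseteq\mathcal W$.

In case (a), its matrices $Z'_j$ satisfy (5). Thus $Z_j'=Z_j$ for all $j$, and $\mathcal E'=\mathcal E$. In case (b), its flows multiplied by $N^2$ are integer matrices in $\mathcal W$ of norm at most $N^2$, so again $\mathcal E'=\mathcal E$.

Identity (6) now holds for the second mixture too, with its own $R$ and starting probabilities, and with the same matrix $\Phi(t)$. That matrix has distinct eigenvalues, so the output of the algorithm also equals the second mixture. $\square$

## 5 Analysis

### 5.1 Real parameters

We first construct one instance of (3) and (4) that has the rank we need. Certifying such a rank by edge-disjoint spanning trees is a technique of Whiteley [15]. The example in [6, Lemma 5] is of the same kind.

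**Lemma 6 (Existence).** *Let $n\ge 2L-2$. There are vectors $x_{ij}\in\mathbb R^L$ such that, with $s_i=\sum_jx_{ij}$, the only solution of (3) and (4) with $u_n=v_n=0$ is zero.*

*Proof.* For now, treat the $s_i$ as free vectors unrelated to the $x_{ij}$. Let $q=n-1$. Form a multigraph on $u_1,\dots,u_q,v_1,\dots,v_q$ and a root that stands for both $u_n$ and $v_n$. Each equation gives an edge joining the two vectors it involves. Apart from loops, the graph consists of a spanning star at the root, a complete bipartite graph $K_{q,q}$, and a second copy of each edge $v_iu_i$.

The edges avoiding the root split into matchings $\mu_t=\{v_iu_{i+t}:i\in[q]\}$ for $t=0,\dots,q$. Here indices are taken mod $q$, and $\mu_q$ consists of the second copies. Since $2L-3\le q$, we can form $\mu_{2\ell-2}\cup\mu_{2\ell-1}$ for each $\ell\in[L-1]$. This is a cycle through all non-root vertices.

Since $L-1\le q$, the vertices $u_1,\dots,u_{L-1}$ are distinct. For each $\ell\in[L-1]$, exchange one edge of the $\ell$th cycle at $u_\ell$ with the star edge at $u_\ell$. Each cycle becomes a spanning tree. The star remains a spanning tree, with each such $u_\ell$ now hanging from some $v_i$. We thus have $L$ edge-disjoint spanning trees.

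Assign the $\ell$th unit vector to the edges of the $\ell$th tree, and zero to all other edges. The equations then force the $\ell$th coordinate at every vertex to equal that at the root. So zero is the only solution.

Having only the zero solution is the non-vanishing of some maximal minor, so it holds for generic $x_{ij}$ and $s_i$. We may therefore also assume that, for each $i$, any $L$ of the vectors $s_i,x_{i1},\dots,x_{in}$ are independent. Then $s_i=\sum_{j\le L}t_{ij}x_{ij}$ with all coefficients nonzero. Give the $t_{ij}$ with $j>L$ small nonzero values and solve again for the first $L$. This yields $s_i=\sum_{j\le n}t_{ij}x_{ij}$ with every $t_{ij}\ne0$. Replacing $x_{ij}$ by $t_{ij}x_{ij}$ leaves the solution set unchanged and makes $s_i=\sum_jx_{ij}$. $\square$

**Theorem 7 (Almost all mixtures are anchored).** *If $n\ge 2L-2$, then all mixtures outside a set of Lebesgue measure zero are regular and anchored.*

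*Proof.* The map from parameters to flows is a diffeomorphism from the mixtures with positive entries onto the open simplex in $\mathbb R^{n^2L}$. A nonzero homogeneous polynomial vanishes only on a null subset of that simplex.

Apply this to a maximal minor of each $P_j$ and $Q_j$, and to $s_1^\ell s_2^{\ell'}-s_2^\ell s_1^{\ell'}$ for $\ell\ne\ell'$. It follows that almost every mixture is regular. The entries $M^\ell(j,j)$ vary independently, so their matrix has rank $L$ almost everywhere.

If $X\in\mathcal W$ vanishes on row and column $n$, then its coefficients satisfy (3), (4) and $u_n=v_n=0$. By Lemma 6, some minor of this system that uses all of the remaining unknowns is a nonzero homogeneous polynomial in the flows. So for almost every mixture $X$ must be zero. The other states follow by symmetry. $\square$

### 5.2 Finite precision

Let $\Omega_N$ be the set of mixtures of $L$ chains on $[n]$ whose parameters are all positive multiples of $1/N$. We show that nearly all of them are well-spaced.

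The main step confines the coefficients $u_j$ of any short integer matrix in $\mathcal W$ to a small set that does not depend on the mixture. A union bound over that set then finishes the proof, as in Frieze's analysis of subset sum [5]. To control the denominators of the coefficients we need an estimate on common divisors.

**Lemma 8 (Common divisors).** *Let $F\ne0$, $a$, $c$ and $h\ge1$ be integers, and suppose $F$ has at most $r$ distinct prime factors. Let $x$ be uniform on at least $2^{h^2}$ consecutive integers. Then, except with probability $4(r+1)^22^{-h}$,*

$$\gcd(F,ax+c)\le 2^{h^2}\gcd(F,a).$$

*Proof.* After dividing by $\gcd(F,a,c)$, it suffices to show that $\gcd(F,ax+c)\le2^{h^2}$ when $\gcd(F,a,c)=1$. In that case, a divisor $d$ of $F$ that divides some value of $ax+c$ is coprime to $a$. Hence every positive $d\mid F$ satisfies $\Pr[d\mid ax+c]\le 1/d+2^{-h^2}$.

For each prime factor of $F$, consider its least power exceeding $2^h$. The probability that one of these powers divides $\gcd(F,ax+c)$ is at most $2r2^{-h}$.

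If none does and the gcd exceeds $2^{h^2}$, then the gcd is divisible by $h$ distinct primes, each at most $2^h$. Their product $d$ is at most $2^{h^2}$, so it divides $ax+c$ with probability at most $2/d$. Let $\lambda=\sum_{p\mid F}1/p\le\ln(r+1)$. Summing over the choices of primes bounds the probability of this case by

$$2\lambda^h/h!\ \le\ 2\cdot2^{-h}e^{2\lambda}\ \le\ 2(r+1)^22^{-h}.\qquad\square$$

We now set

$$b=\log N,\qquad h=\Big\lfloor\sqrt{b/(6n^3)}\Big\rfloor,\qquad H=2^{-h}N,\qquad K=2^{n^2h^2},$$

and assume $h\ge3$. Since $b\ge 6n^3h^2\ge5n^3h^2+2h$, we have

$$H\ge 2^hK^{5n}\ge 2^{h^2}.\tag{7}$$

Draw a mixture uniformly from $\Omega_N$. Its *numerators* $\sigma_i^\ell=Ns_i^\ell$ and $m^\ell_{ij}=NM^\ell(i,j)$ fall into independent blocks. One block holds all of the $\sigma^\ell_i$, and there is one block for each row of each chain. Each block is uniform over the positive integer vectors with sum $N$.

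Let $\mathcal G$ be the event that every numerator exceeds $H$. In a block of length $q\le n^2$, a given entry takes a given value with probability at most $(q-1)/(N-1)\le n^2/N$. There are at most $2n^3$ numerators, so

$$\Pr[\text{not }\mathcal G]\le 2n^52^{-h}.\tag{8}$$

To *resample $x$ against $y$*, where $x$ and $y$ are two numerators in one block, means to condition on all the other numerators. This fixes $x+y$ and leaves $x$ uniform on $\{1,\dots,x+y-1\}$. The event $\mathcal G$ is possible only if this interval contains at least $H$ integers. So when we bound the probability of an event intersected with $\mathcal G$, we may assume that it does. All failure probabilities below, until (8) is used, refer to intersections with $\mathcal G$.

Let $A_j=N^2\widehat P_j$. This is an integer matrix with columns indexed by $0,\dots,n$ and entries

$$A_j(\ell,0)=N\sigma_j^\ell,\qquad A_j(\ell,i)=\sigma_i^\ell m_{ij}^\ell\quad(i\ge1).$$

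Let $\mathcal U$ be the set of $\alpha\in\mathbb Q^L$ such that $\|\alpha\|_\infty\le K$ and $\delta\alpha\in\mathbb Z^L$ for some positive integer $\delta\le K^2$. Then

$$|\mathcal U|\le K^2(2K^3+1)^L\le K^{5n}.\tag{9}$$

**Lemma 9 (Few possible coefficients).** *Fix $j$. With failure probability $O(n^4b^22^{-h})$, the matrix $P_j$ has rank $L$ and the following holds. If $\alpha\in\mathbb R^L$ and $A_j^\top\alpha$ is an integer vector whose last $n$ entries are at most $2^{n^2}N^2$ in absolute value, then $\alpha\in\mathcal U$.*

*Proof.* By relabeling the states we may take $j=n$. Write $A=A_n$. We always resample $m^\ell_{in}$ against $m^\ell_{i1}$. The latter does not occur in $A$, so only the entry $A(\ell,i)$ varies.

*Size.* Let $D_t$ be the minor of $A$ on rows $1,\dots,t$ and columns $1,\dots,t$, with $D_0=1$. It is an affine function of $m^t_{tn}$ with slope $D_{t-1}\sigma^t_t$. So at most $2^{1-h}H+1$ values of $m^t_{tn}$ give $|D_t|<2^{-h}H\sigma_t^t|D_{t-1}|$. With failure probability $3L2^{-h}$ this happens for no $t\le L$, and then

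$$|D_L|\ge(2^{-h}H^2)^L=(2^{-3h}N^2)^L.$$

In particular $P_j$ has rank $L$. The entries of $A$ are at most $N^2$, so Cramer's rule gives, for any $\alpha$ as in the statement,

$$\|\alpha\|_\infty\le L!\,2^{n^2}2^{3hL}\le 2^{2n^2+3hn}\le K.$$

*Denominators.* We argue one row at a time, in the spirit of Ekedahl's sieve [4]. For $t\le L$, let $\delta_t$ be the gcd of the $t\times t$ minors of $A$ within rows $1,\dots,t$ and columns $0,\dots,t$. Set $\delta_0=1$. If $A^\top\alpha$ is integral, then by Cramer's rule so is the product of $\alpha$ with any $L\times L$ minor of $A$. Hence $\delta_L\alpha\in\mathbb Z^L$, and it suffices to show that $0<\delta_L\le K^2$.

Let $F_t$ be the minor on rows $1,\dots,t$ and columns $0,\dots,t-1$. Then $F_1=N\sigma_n^1\ne0$. For $t\ge2$, the minor $F_t$ is an affine function of $m^t_{t-1,n}$ with slope $F_{t-1}\sigma^t_{t-1}$. So with failure probability $L/H$, all of the $F_t$ are nonzero. Since $\delta_t\mid F_t$, all of the $\delta_t$ are then positive.

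We will apply Lemma 8 a total of $O(n^2)$ times. Each time $|F|\le n!\,N^{2n}\le N^{3n}$, so $r\le3nb$ and the failure probability is $O(n^2b^22^{-h})$. Assume that none of these applications fails.

Fix $t\le L$. We first show that $\sigma^t_t$ is nearly coprime to $F_t$. The numerator $\sigma^t_t$ is a different entry of its block from $\sigma^1_n$ and from every $\sigma^\tau_{\tau-1}$. That block has at least four entries, so we can hold any one of these fixed and resample $\sigma_t^t$ against a third entry. Lemma 8 with $a=1$ and $c=0$ shows that each of

$$\gcd(N,\sigma_t^t),\qquad \gcd(\sigma_n^1,\sigma_t^t),\qquad \gcd(\sigma^\tau_{\tau-1},\sigma_t^t)\quad(2\le\tau\le t)$$

is at most $2^{h^2}$. In particular $\gcd(\sigma_t^t,F_1)\le2^{2h^2}$. For $2\le\tau\le t$, resample $m^\tau_{\tau-1,n}$ and apply Lemma 8 with $F=\sigma_t^t$:

$$\gcd(\sigma_t^t,F_\tau)\le2^{h^2}\gcd(\sigma_t^t,\,F_{\tau-1}\sigma^\tau_{\tau-1})\le2^{2h^2}\gcd(\sigma_t^t,F_{\tau-1}).$$

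Therefore $\gcd(\sigma_t^t,F_t)\le2^{2th^2}$.

Next consider the $t$ minors in the definition of $\delta_t$ that use column $t$. The cofactors of $A(t,t)$ in them are exactly the minors whose gcd is $\delta_{t-1}$. (For $t=1$ there is a single cofactor, equal to $1$.) Combining these $t$ minors with Bézout coefficients for the cofactors shows that $\delta_t$ divides

$$\delta_{t-1}\sigma^t_t\,m^t_{tn}+c,$$

where $c$ is an integer that does not depend on $A(t,t)$. Neither $F_t$ nor $\delta_{t-1}$ depends on that entry. Resample $m^t_{tn}$ and apply Lemma 8 with $F=F_t$:

$$\delta_t\le2^{h^2}\gcd(F_t,\delta_{t-1}\sigma_t^t)\le2^{(2t+1)h^2}\delta_{t-1}.$$

Multiplying over $t$ gives $\delta_L\le2^{(L^2+2L)h^2}\le K^2$. $\square$

**Theorem 10 (Nearly all mixtures are well-spaced).** *There is an absolute constant $C$ such that, if $2\le L\le n$ and $b=\log N\ge Cn^3\log^2n$, then all but a $2^{-\sqrt{b/n^3}/6}$ fraction of the mixtures in $\Omega_N$ are regular and well-spaced. These mixtures are recovered from their 3-trail distributions in deterministic time $\mathrm{poly}(n,b)$.*

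*Proof.* The conclusion of Lemma 9 holds for all $j$ with failure probability $O(n^5b^22^{-h})$.

*Regularity.* The matrix $Q_j$ has rank $L$ if the vectors $m^\ell_{j\cdot}$, $\ell\in[L]$, are independent. For $\ell\ge2$, condition on the first $\ell-1$ of them and choose $w\ne0$ orthogonal to those. Since $w$ is orthogonal to a positive vector, it has two unequal entries. Resampling the corresponding entries of $m^\ell_{j\cdot}$ against each other shows that $\langle w,m^\ell_{j\cdot}\rangle\neq0$ with failure probability $1/H$.

Likewise, for $\ell\ne\ell'$, resampling $\sigma_1^\ell$ against $\sigma_2^\ell$ makes $\sigma_1^\ell\sigma_2^{\ell'}-\sigma_2^\ell\sigma_1^{\ell'}$ an affine function with positive slope. It is therefore nonzero with failure probability $1/H$. Together with Lemma 9 and (1), this shows that the mixture is regular, with additional failure probability at most $2n^2/H$.

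*Short matrices.* Suppose $X\in\mathcal W\setminus\mathcal E$ is an integer matrix with $\|X\|\le2^{n^2}N^2$. Let $\alpha_j=u_j/N^2$, so that $\gamma_j(X)=A_j^\top\alpha_j$. By Lemma 9 every $\alpha_j$ lies in $\mathcal U$. Since $X\notin\mathcal E$, the $\alpha_j$ are not all equal. The sum of row $i$ of $X$ is the first entry of $\gamma_i(X)$, which means that

$$\sum_\ell\sigma_i^\ell\sum_jm^\ell_{ij}\,\alpha_j(\ell)=N\sum_\ell\sigma_i^\ell\,\alpha_i(\ell)\qquad\text{for all }i\in[n].\tag{10}$$

It remains to bound the probability that (10) has a non-constant solution in $\mathcal U^n$. Fix a non-constant tuple $(\alpha_1,\dots,\alpha_n)\in\mathcal U^n$ before drawing the mixture, and choose $\ell,j,j'$ with $\alpha_j(\ell)\ne\alpha_{j'}(\ell)$. Resample $m^\ell_{ij}$ against $m^\ell_{ij'}$ for all $i$ at once. These $n$ pairs lie in different blocks, so they are conditionally independent.

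The $i$th equation of (10) involves only the $i$th pair. It is affine in $m^\ell_{ij}$ with slope $\sigma_i^\ell(\alpha_j(\ell)-\alpha_{j'}(\ell))\ne0$. Hence (10) and $\mathcal G$ hold together with probability at most $H^{-n}$. By (7) and (9), the union over all tuples has probability at most $(K^{5n}/H)^n\le2^{-h}$.

*Total.* Adding (8), and using $b<6n^3(h+1)^2$, the fraction of exceptional mixtures is

$$O(n^5b^22^{-h})=O(n^{11}h^42^{-h}).$$

For $C$ large, $h$ is at least a large multiple of $\log n$. The fraction is then at most $2^{-h/2}$, and $h\ge\frac13\sqrt{b/n^3}$. The last claim follows from Theorem 5(b). $\square$

The exceptional set is so small that it cannot fill a neighborhood of any mixture.

**Corollary 11 (Smoothed mixtures).** *There is an absolute constant $C'$ with the following property. Fix any mixture with $2\le L\le n$ and any $\rho\in(0,1]$, and let $b=\log N\ge C'n^9\log^2(n/\rho)$. Choose uniformly among the mixtures in $\Omega_N$ whose parameters are all within $\rho$ of the given ones. Then the algorithm recovers the chosen mixture with probability at least $1-2^{-\sqrt{b/n^3}/12}$.*

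*Proof.* Consider one of the probability vectors $p$ defining the given mixture, of length $q\le n^2$. Set aside a largest entry. For every other entry $p_i$, pick an integer numerator in $(Np_i,\ Np_i+\rho N/(2n^4)]$. There are at least $\rho N/(4n^4)$ choices for each. The entry set aside is at least $1/q$, and it must decrease by at most $\rho/(2q)$ to restore the sum. So it stays positive and within $\rho$ of its original value.

There are $d=n^2L-1$ free entries in total, and $|\Omega_N|\le N^d$. The neighborhood therefore contains at least a $(\rho/(4n^4))^{n^3}$ fraction of $\Omega_N$. For $C'$ large this fraction is at least $2^{-\sqrt{b/n^3}/12}$. Dividing the bound of Theorem 10 by it proves the claim. $\square$

## 6 Conclusions

We have shown that $n\ge2L$ is not a barrier to efficient reconstruction from 3-trails. With parameters of polynomially many bits, one can recover as many chains as there are states. With real parameters, one can recover $\lfloor n/2\rfloor+1$ chains.

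Three questions remain. The first is whether generic real mixtures can be recovered efficiently when $L\ge(1/2+\epsilon)n$. The second concerns $L>n$: there the $n^2L-1$ parameters outnumber the $n^3-1$ free observations, but this count does not rule out recovery within $\Omega_N$. The third concerns noise. If $N$ is known, then $O(N^6\log n)$ sampled trails give the exact input with high probability, by rounding to multiples of $N^{-3}$. This number is exponential in $b$, and it would be interesting to pass $L=n/2$ by a constant factor with both time and samples polynomial.
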